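\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage{booktabs}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\poisdist}{\textsf{Pois}}
\newcommand{\betadist}{\textsf{Beta}}
\newcommand{\unifdist}{\textsf{Unif}}
\newcommand{\gpas}{\textsf{GPAS}}
\newcommand{\tpa}{\textsf{TPA}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{A fixed-sample estimator for Poisson means whose relative error distribution is nearly known}
\author{Claude}
\date{Autonomous unpublished manuscript}
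\maketitle

\begin{abstract}
Let $X_1,\ldots,X_n$ be independent Poisson random variables whose common mean $\mu$ is at least $\mu_0$. Huber's Gamma Poisson Approximation Scheme has a relative error distribution that is free of $\mu$, but it needs an unbounded number of draws. This paper determines how nearly that property can be kept when $n$ is fixed. Let $L=n\mu_0$, and suppose the requested accuracy alone would use a fraction $\kappa<1$ of the draws. Then the relative error distribution can be made constant in $\mu$ up to total variation distance
\[
\exp\bigl(-(\pi^2/2)(1-\sqrt{\kappa})^2L+o(L)\bigr),
\]
and no estimate does better. The exponent is at least $\pi^2/4$ times that of the truncated scheme. For $\kappa\le 0.3$ the distance is exponentially smaller than $e^{-L}$, the worst-case chance that every draw is zero. The same exponent is shown to be optimal for rare Bernoulli events, and the estimate is applied to the normalizing constant of the Ising model.
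\end{abstract}

\section{Introduction}

Write $X\sim\poisdist(\lambda)$ when $X$ takes the value $m\in\{0,1,\ldots\}$ with probability $p_m(\lambda)=e^{-\lambda}\lambda^m/m!$. Given independent draws $X_1,X_2,\ldots$ from $\poisdist(\mu)$, the Gamma Poisson Approximation Scheme (\gpas{}) of Huber~\cite{huber2016} returns an estimate $\hat\mu$ for which $\hat\mu/\mu$ has the same distribution for every $\mu$. Exact confidence intervals follow at once. The price is that the number of draws cannot be set in advance. This paper asks how much of the property survives when it must be.

So fix the number of draws $n$. As $\mu\to0$ all $n$ draws are zero with probability tending to one, and no guarantee on relative error is possible. Assume therefore that a bound $\mu\ge\mu_0>0$ is known, and set
\[
\lambda=n\mu,\qquad L=n\mu_0,\qquad S=X_1+\cdots+X_n\sim\poisdist(\lambda).
\]

\begin{definition}
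A {\em fixed-sample estimate} $\hat\mu$ is a measurable function of $X_1,\ldots,X_n$ and an independent $U\sim\unifdist([0,1])$. It is an {\em $(\epsilon,\delta)$-approximation} if $\prob_\mu(|\hat\mu/\mu-1|>\epsilon)\le\delta$ for all $\mu\ge\mu_0$.
\end{definition}

\begin{definition}
The {\em defect} of $\hat\mu$ is
\[
\sup_{\mu,\mu'\ge\mu_0}\ \sup_{A}\ \bigl|\prob_\mu(\hat\mu/\mu\in A)-\prob_{\mu'}(\hat\mu/\mu'\in A)\bigr|,
\]
where $A$ ranges over Borel sets. Restricting $A$ to intervals gives the {\em interval defect}.
\end{definition}

If the defect is $\Delta$, a confidence interval calibrated from the distribution of $\hat\mu/\mu$ at one value of $\mu$ has coverage within $\Delta$ of its nominal level at every other value. Since $S$ is sufficient, it can be assumed that $\hat\lambda=n\hat\mu$ is a function of $S$ and $U$. The problem then depends on $n$ and $\mu_0$ only through $L$.

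The useless estimate $\hat\mu=0$ has defect zero, so the defect has to be minimized subject to accuracy. Let $\Phi$ be the standard normal distribution function and $z_\delta=\Phi^{-1}(1-\delta/2)$. For small $\epsilon$, an $(\epsilon,\delta)$-approximation needs $L$ to be about $z_\delta^2/\epsilon^2$. The main result says what the rest of the budget can buy.

\begin{theorem}
\label{THM:main}
Fix $\delta\in(0,1)$. Let $L\to\infty$, and let $\epsilon=\epsilon(L)\in(0,1/2]$ satisfy $z_\delta^2/(\epsilon^2L)\to\kappa\in[0,1)$. Let $\Delta_*$ be the infimum of the defects of fixed-sample $(\epsilon,\delta)$-approximations. Then
\[
\frac1L\ln\frac1{\Delta_*}\ \longrightarrow\ c_*(\kappa):=\frac{\pi^2}{2}\bigl(1-\sqrt\kappa\bigr)^2 .
\]
The same limit holds for the interval defect.
\end{theorem}

Solving for $L$ gives a sample size formula.

\begin{corollary}
\label{COR:budget}
Fix $\delta\in(0,1)$. As $\Delta\to0$, the infimum of the budgets $L$ that admit an $(\epsilon,\delta)$-approximation with defect at most $\Delta$ is
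\[
(1+o(1))\left(\frac{z_\delta}{\epsilon}+\frac{\sqrt{2\ln(1/\Delta)}}{\pi}\right)^2,
\]
uniformly over $\epsilon\in(0,1/2]$.
\end{corollary}

\subsection{Examples of fixed-sample estimates and their defects}

The sample average has $\hat\mu/\mu=S/\lambda$. This lives on a lattice that moves with $\lambda$, and its defect is 1.

A much better example comes from \gpas{}. Scale time so that the $n$ draws count the points of a rate $\lambda$ Poisson process in $n$ equal parts of $[0,1]$. Let $P_k$ be the $k$th point of the process on $[0,\infty)$. Here and below, $G_k$ denotes a Gamma random variable with shape $k$ and rate 1.

\begin{fact}
\label{FCT:process}
The product $\lambda P_k$ is distributed as $G_k$. Given $S=m\ge k$, the point $P_k$ has the $\betadist(k,m-k+1)$ distribution. Given $S=m<k$, it is distributed as $1+G_{k-m}/\lambda$.
\end{fact}

Girshick, Rubin and Sitgreaves~\cite{girshick} used the first statement to estimate the rate of a continuously observed process. Huber showed how to draw $P_k$ from counts alone, and \gpas{} returns $\hat\lambda=(k-1)/P_k$. An analogous scheme for Bernoulli draws is in~\cite{huber2017}.

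With $n$ draws only $\min(P_k,1)$ is available. Call $\hat\lambda=(k-1)/\min(P_k,1)$ {\em truncated} \gpas{}. (Coverage guarantees for truncated inverse sampling were studied by Chen~\cite{chen}.) Its relative error is a one-to-one function of $\min(G_k,\lambda)$, so its defect is $\prob(G_k\ge L)=\prob(\poisdist(L)<k)$.

\begin{fact}
\label{FCT:chernoff}
Let $I(\kappa)=1-\kappa+\kappa\ln\kappa$. For $\kappa\in(0,1)$ and $x>0$,
$\prob(\poisdist(x)<\kappa x)\le e^{-I(\kappa)x}$. As $x\to\infty$ this probability is $e^{-I(\kappa)x+o(x)}$.
\end{fact}

So with $k=\lceil\kappa L\rceil$, truncation has exponent $I(\kappa)$. This appears to be the best exponent available from earlier work. The function $[2(1-r)^2-I(r^2)]/r^2$ vanishes at $r=1$ and has derivative $-2(1-r)^2/r^3$. Hence
\[
c_*(\kappa)\ge(\pi^2/4)\,I(\kappa).
\]
Table~\ref{TBL:exponents} compares the two exponents. Lemma~\ref{LEM:invgamma} below shows that $I(\kappa)$ cannot be improved by an estimate that aims at the error distribution of \gpas{} itself. To reach $c_*(\kappa)$, that distribution will be perturbed in a way that keeps its mean and, to first order, its variance.

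\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
$\kappa$ & Truncated \gpas{}, $I(\kappa)$ & Optimal, $c_*(\kappa)$ & Ratio\\
\midrule
0 & 1.0000 & 4.9348 & 4.93\\
0.1 & 0.6697 & 2.3072 & 3.44\\
0.25 & 0.4034 & 1.2337 & 3.06\\
0.5 & 0.1534 & 0.4233 & 2.76\\
0.9 & 0.0052 & 0.0130 & 2.51\\
\bottomrule
\end{tabular}
\caption{Rates of exponential decay of the defect in $L$.}
\label{TBL:exponents}
\end{table}

Up to a factor of two, $\Delta_*$ measures how well $S$ can imitate a sufficiently accurate scale family, in the sense of Le Cam's deficiency~\cite{lecam}. Lou, Bresler and Pananjady~\cite{lou} bound such deficiencies for uniform, Erlang and Laplace sources by finding a signed kernel and applying rejection sampling. The algorithm here shares that outline.

The constant $\pi^2/2$ comes from a problem of stable analytic continuation. The use of harmonic measure for such problems is classical; see~\cite{trefethen,grabovsky}, and~\cite{batenkov} for extrapolation of entire functions. Regularized least squares was used for them by Miller~\cite{miller}. Polyanskiy, Suresh and Wu~\cite{polyanskiy} applied related complex analysis to a discrete estimation problem.

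Section~\ref{SEC:method} builds the estimate and proves that its exponent is optimal. Section~\ref{SEC:applications} applies the result to normalizing constants and to rare events.

\section{The method}
\label{SEC:method}

The estimate makes two changes to truncated \gpas{}. It adds a small amount of noise to the logarithm of the output, and then it makes an exponentially small correction to the resulting density. The correction cancels the effect of truncation for all $\lambda\ge L$ at once, to a much higher order.

Below, $C$ is a constant that may change from line to line and depends only on parameters that have been fixed. Square roots and logarithms are principal branches. For $z\in\complex$ let
\[
Q(z)=|z|-\re z=2(\im\sqrt z)^2,
\]
so that
\begin{equation}
\label{EQN:modulus}
|p_m(z)|=e^{Q(z)}p_m(|z|).
\end{equation}

\begin{definition}
For $\tau\ge1$, {\em noise with parameter $\tau$} is a random variable $W$, independent of everything else, with density
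\[
f(y)=a_\tau\left[\left(\frac{\sin\tau y}{\tau y}\right)^4+\frac1{\tau^4}\right]\frac1{\cosh^{12}(y/4)},
\]
where $a_\tau$ is the normalizing constant.
\end{definition}

\begin{lemma}
\label{LEM:noise}
The density $f$ is even and extends holomorphically to the strip $|\im y|<2\pi$. For an absolute constant $C$, all real $y$, and $|v|\le\pi$,
\[
|f(y+iv)|\le C\tau e^{4\pi\tau}e^{-3|y|},\qquad
f(y)\ge\frac{e^{-3|y|}}{C\tau^3},\qquad
\mean\bigl[W^2e^{2|W|}\bigr]\le\frac C{\tau^2}.
\]
\end{lemma}

\begin{proof}
On $\real$, $e^{-3|y|}\le\cosh^{-12}(y/4)\le2^{12}e^{-3|y|}$. Hence $\tau/C\le a_\tau\le C\tau$, which gives the second bound. The first follows from $|\sin w/w|\le e^{|\im w|}$ and from $|\cosh(x+it)|\ge\cosh(x)/\sqrt2$ for $|t|\le\pi/4$. The third follows from $\int u^{-2}\sin^4u\,du<\infty$.
\end{proof}

Fix $\kappa\in(0,1)$ and $0<c<c_*(\kappa)$. Choose $r\in(\sqrt\kappa,1)$ and $c'$ with $c<c'<(\pi^2/2)(1-r)^2$. Set
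\[
k=\lceil\kappa L\rceil,\qquad \tau=L^{3/4},\qquad R=\frac{k-1}{G_k}\cdot\frac{e^W}{\mean[e^W]}.
\]
The aim is to give $\hat\mu/\mu$ the distribution of $R$. By Lemma~\ref{LEM:noise} and symmetry, $\mean[e^W]$ and $\mean[e^{2W}]$ lie in $[1,1+CL^{-3/2}]$, and $\sqrt k\,W\to0$ in probability. So $R$ has mean 1 and variance $(1+o(1))/k$, and $\sqrt k(R-1)$ is asymptotically standard normal.

With unlimited draws, $R$ could be obtained from $Y^*=W-\ln P_k$. What is available is $Y^\circ=W-\ln\min(P_k,1)$. By Fact~\ref{FCT:process}, the density of $Y^\circ$ given $S=m$ is
\[
K_m(y)=\mean[f(y+\ln B_m)],
\]
where $B_m=1$ for $m<k$ and $B_m\sim\betadist(k,m-k+1)$ for $m\ge k$. The density of $Y^*$ at $y$ minus that of $Y^\circ$ is
\begin{equation}
\label{EQN:h}
h_y(\lambda)=\sum_{m<k}p_m(\lambda)\,
\mean\bigl[f\bigl(y+\ln(1+G_{k-m}/\lambda)\bigr)-f(y)\bigr].
\end{equation}
This is the function of $\lambda$ that the correction must imitate. Let
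\[
\mathcal D=\{z\in\complex:\re\sqrt z>r\sqrt L\}.
\]
This region contains $[L,\infty)$, avoids $(-\infty,0]$, and has $|z|>r^2L$ throughout.

\begin{lemma}
\label{LEM:h}
Let $\alpha=I(\kappa/r^2)/2$. For large $L$ and all $y\in\real$, the function $h_y$ is holomorphic on $\mathcal D$ and satisfies $|h_y(z)|\le e^{-3|y|}e^{Q(z)-\alpha|z|}$ there.
\end{lemma}

\begin{proof}
Let $z\in\mathcal D$ and $G>0$. Then $1+G/z\notin(-\infty,0]$, so $w=\ln(1+G/z)$ is holomorphic in $z$ with $|\im w|<\pi$. Also
\[
|z+G|=|\sqrt z+i\sqrt G|\,|\sqrt z-i\sqrt G|\ge r^2L\ge1.
\]
Thus $1/|z|\le|1+G/z|\le1+G$, and $e^{|\re w|}\le|z|+G$. Lemma~\ref{LEM:noise} gives
\[
|f(y+w)|\le C\tau e^{4\pi\tau}e^{-3|y|}(|z|+G)^3.
\]
So the expectations in~\eqref{EQN:h} are holomorphic. Moreover $\mean[(|z|+G_j)^3]\le C|z|^3$ for $j\le k$.

Every $m<k$ satisfies $m<(\kappa/r^2)|z|$. By~\eqref{EQN:modulus} and Fact~\ref{FCT:chernoff},
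$\sum_{m<k}|p_m(z)|\le e^{Q(z)-2\alpha|z|}$. Finally, $C\tau e^{4\pi\tau}|z|^3\le e^{\alpha|z|}$ on $\mathcal D$ for large $L$, because $\tau=o(L)$.
\end{proof}

For functions on $[L,\infty)$ use the norm $\|g\|^2=\int_L^\infty(|g|^2+|g'|^2)\,d\lambda$, with inner product $\langle\cdot,\cdot\rangle$. Note that $\sup_{\lambda\ge L}|g(\lambda)|\le\|g\|$. The next lemma is the heart of the construction, and is proved in Section~\ref{SEC:approx}.

\begin{lemma}
\label{LEM:approx}
There are $\gamma>0$ and $C_0<\infty$, depending only on $r$, $\alpha$ and $c'$, such that the following holds for large $L$ with $N=\lceil C_0L\rceil$. Suppose $h$ is holomorphic on $\mathcal D$, real on $[L,\infty)$, and $|h(z)|\le e^{Q(z)-\alpha|z|}$. Then there are real $b_0,\ldots,b_N$ with
\[
\sum_{m=0}^N|b_m|\le e^{-\gamma L}
\qquad\text{and}\qquad
\Bigl\|h-\sum_{m=0}^Nb_mp_m\Bigr\|\le e^{-c'L}.
\]
\end{lemma}

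Once good coefficients are known to exist, least squares finds them. Let $b(y)=(b_0(y),\ldots,b_N(y))$ minimize
\begin{equation}
\label{EQN:ridge}
e^{2\gamma L}\sum_{m=0}^Nb_m^2+e^{2c'L}\Bigl\|h_y-\sum_{m=0}^Nb_mp_m\Bigr\|^2 .
\end{equation}
Equivalently, $b(y)$ solves the positive definite linear system
\begin{equation}
\label{EQN:system}
e^{2(\gamma-c')L}b_m(y)+\sum_{j=0}^N\langle p_m,p_j\rangle b_j(y)=\langle p_m,h_y\rangle,
\qquad 0\le m\le N.
\end{equation}
Put $b_m=0$ for $m>N$.

\begin{lemma}
\label{LEM:density}
For large $L$ and every $m$, $|b_m|\le K_m$ and $\int b_m(y)\,dy=0$. So $K_m+b_m$ is a probability density. Moreover, for all $\lambda\ge L$ and $y\in\real$,
\begin{equation}
\label{EQN:residual}
\Bigl|h_y(\lambda)-\sum_mb_m(y)p_m(\lambda)\Bigr|\le\sqrt2\,e^{-c'L}e^{-3|y|}.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{LEM:approx} to $e^{3|y|}h_y$. It shows that the minimum of~\eqref{EQN:ridge} is at most $2e^{-6|y|}$. This gives~\eqref{EQN:residual}, and also $|b_m(y)|\le\sqrt2e^{-\gamma L}e^{-3|y|}$.

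For $m\le N$, $\mean[B_m]=\min(1,k/(m+1))\ge1/C$. By Lemma~\ref{LEM:noise} and Jensen's inequality,
\[
K_m(y)\ge\frac{\mean[B_m^3]}{C\tau^3}\,e^{-3|y|}\ge\frac{e^{-3|y|}}{CL^{9/4}}.
\]
Hence $|b_m|\le K_m$ for large $L$.

As a difference of two densities, $h_y(\lambda)$ integrates to zero in $y$. Lemma~\ref{LEM:h} and Cauchy's estimate give $|h_y(\lambda)|+|h_y'(\lambda)|\le Ce^{-3|y|-\alpha\lambda}$ for $\lambda\ge L$. Differentiating under the integral and using Fubini's theorem, the right side of~\eqref{EQN:system} integrates to zero in $y$. The matrix of that system does not depend on $y$, so $b(y)$ integrates to zero as well.
\end{proof}

The algorithm samples from $K_S+b_S$ by rejection. Each pass through the loop succeeds with probability $1/2$ and uses no further Poisson draws.

\begin{center}
\begin{tabular}{rl}
\toprule
\multicolumn{2}{l}{\textsc{Fixed\_Sample\_GPAS}}\\
\multicolumn{2}{l}{{\em Input:} $X_1,\ldots,X_n$, $\mu_0$, $\kappa$, $c$ \quad {\em Output:} $\hat\mu$}\\
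\midrule
1) & $S\leftarrow X_1+\cdots+X_n$, $L\leftarrow n\mu_0$, $k\leftarrow\lceil\kappa L\rceil$\\
2) & Repeat\\
3) & \quad If $S\ge k$ then $B\leftarrow\betadist(k,S-k+1)$, else $B\leftarrow1$\\
4) & \quad Draw noise $W$ with parameter $L^{3/4}$, and $U\leftarrow\unifdist([0,1])$\\
5) & \quad $Y\leftarrow W-\ln B$, and find $b_S(Y)$ from~\eqref{EQN:system}\\
6) & Until $2U\le1+b_S(Y)/K_S(Y)$\\
7) & $\hat\mu\leftarrow(k-1)e^Y/(n\,\mean[e^W])$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}
\label{THM:estimate}
Fix $\kappa\in(0,1)$ and $0<c<c_*(\kappa)$. For large $L$, the output of \textsc{Fixed\_Sample\_GPAS} satisfies
\[
\bigl|\mean_\mu[g(\hat\mu/\mu)]-\mean[g(R)]\bigr|\le e^{-cL}
\]
for all $\mu\ge\mu_0$ and all measurable $g$ with $|g(x)|\le1+x^2$. In particular, its defect is at most $2e^{-cL}$, its relative bias is at most $e^{-cL}$, and its variance is $(1+o(1))\mu^2/k$.
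\end{theorem}

\begin{proof}
The accepted $Y$ has density $\sum_mp_m(\lambda)(K_m(y)+b_m(y))$, while $Y^*$ has density $\sum_mp_m(\lambda)K_m(y)+h_y(\lambda)$. Their difference is bounded by~\eqref{EQN:residual}.

Let $\rho=(k-1)/(\lambda\mean[e^W])\le1$. Then $\hat\mu/\mu=\rho e^Y$, and $\rho e^{Y^*}$ is distributed as $R$. So the difference of expectations is at most
\[
\sqrt2\,e^{-c'L}\int_\real(1+e^{2y})e^{-3|y|}\,dy,
\]
which is below $e^{-cL}$ for large $L$.
\end{proof}

\begin{proof}[Proof that the exponent in Theorem~\ref{THM:main} is attained]
Given $\kappa\in[0,1)$, run the algorithm with some $\kappa_1\in(\kappa,1)$ and $c<c_*(\kappa_1)$. Then $\epsilon\sqrt k\to z_\delta\sqrt{\kappa_1/\kappa}\in(z_\delta,\infty]$, so $\prob(|R-1|>\epsilon)$ has a limit smaller than $\delta$. For large $L$ the output is therefore an $(\epsilon,\delta)$-approximation with defect at most $2e^{-cL}$. Let $c\uparrow c_*(\kappa_1)$ and $\kappa_1\downarrow\kappa$.
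\end{proof}

\subsection{Why the correction exists}
\label{SEC:approx}

By~\eqref{EQN:modulus}, a sum $\sum b_mp_m(z)$ with bounded coefficients grows at most like $e^{Q(z)}$. In the coordinate $2\sqrt z=x+iy$, this is $e^{y^2/2}$. The question is how quickly a function with such growth can become small along the real axis. The extremal geometry is given by the map
\[
J(q)=qA(q),\qquad A(q)=\arctan\frac1q=\frac{\ln(q+i)-\ln(q-i)}{2i},\qquad\re q>0,
\]
and the region
\[
\Omega=\bigl\{x+iy:\ |y|<\pi/2,\ x>(2y/\pi)\artanh(2y/\pi)\bigr\}.
\]

\begin{lemma}
\label{LEM:map}
The function $J$ maps the right half-plane conformally onto $\Omega\setminus[1,\infty)$, and the first quadrant onto the upper half of $\Omega$. Its boundary values are
\begin{equation}
\label{EQN:boundary}
J(is)=\begin{cases}
s\artanh s+i\pi s/2,&|s|<1,\\
s\artanh(1/s)\in(1,\infty),&|s|>1.
\end{cases}
\end{equation}
\end{lemma}

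\begin{proof}
The formula for $A$ gives $A(is)=\pi/2-i\artanh s$ for $|s|<1$, and $A(is)=-i\artanh(1/s)$ for $|s|>1$. This is~\eqref{EQN:boundary}. Also $J(q)\to1$ as $q\to\infty$, and $J(q)=-\frac12\ln|q\mp i|+O(1)$ near $\pm i$. So $\im J$ is bounded, and $J$ is continuous on the closed first quadrant as a map between subsets of the Riemann sphere.

On the positive real axis, $J(q)=\int_0^1q^2/(q^2+s^2)\,ds$ increases from 0 to 1. For $s>1$, $J(is)$ decreases from $\infty$ to 1. For $0<s<1$, it traces the upper half of $\partial\Omega$. Thus the boundary of the quadrant goes one-to-one onto the boundary of $\Omega\cap\{y>0\}$.

Since $\im J$ is bounded, a M\"obius transformation makes the image bounded. The argument principle then shows that $J$ maps the quadrant conformally onto $\Omega\cap\{y>0\}$, and it is a homeomorphism of the closures. Reflection in the real axis finishes the proof.
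\end{proof}

\begin{lemma}
\label{LEM:V}
There is a continuous subharmonic function $V$ on $\complex$ such that:
\begin{itemize}
\item $V(x+iy)$ is nonincreasing in $x$;
\item $V(x+iy)\le y^2/2$, with equality when $x\le0$;
\item $V=-\pi^2/8$ on $[1,\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Psi(q)=(\pi/4)[q+(1-q^2)A(q)]-\pi^2/8$. Set $V=y^2/2$ outside $\Omega$, set $V=-\pi^2/8$ on $[1,\infty)$, and set $V(J(q))=\re\Psi(q)$ elsewhere.

For $|s|<1$, $\re\Psi(is)=\pi^2s^2/8=(\im J(is))^2/2$. For $|s|>1$, $\re\Psi(is)=-\pi^2/8$, and this is also the limit of $\Psi$ at infinity. So $V$ is continuous.

Since $A'(q)=-1/(1+q^2)$, differentiation gives $\Psi'=-(\pi/2)qJ'$. Hence at the point $J(q)$,
\[
V_x=-(\pi/2)\re q,\qquad V_y=(\pi/2)\im q.
\]
So $V$ is nonincreasing in $x$. As $\Omega\subset\{x>0\}$, the second property follows.

On $\partial\Omega$ this gradient equals $(0,y)$, which is the gradient of $y^2/2$. So off $[1,\infty)$ the function $V$ is $C^1$, and its distributional Laplacian is 0 in $\Omega$ and 1 outside. It is therefore subharmonic there.

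Finally, $V_y$ has the sign of $y$, so $V(x+iy)\ge V(x)\ge-\pi^2/8$. Each point of $[1,\infty)$ is a global minimum, and the submean inequality holds at those points too.
\end{proof}

To turn $V$ into a holomorphic function, use the one-variable case of H\"ormander's theorem~\cite[Theorem 4.4.2]{hormander}. Integrals over $\complex$ are with respect to area.

\begin{fact}
\label{FCT:hormander}
Let $\varphi$ be subharmonic on $\complex$, and suppose $\int|g|^2e^{-2\varphi}<\infty$. Then $\bar\partial v=g$ has a distributional solution with
\[
\int_\complex\frac{|v|^2e^{-2\varphi}}{(1+|z|^2)^2}\le\int_\complex|g|^2e^{-2\varphi}.
\]
\end{fact}

\begin{proof}[Proof of Lemma~\ref{LEM:approx}]
Choose $r_1\in(r,1)$ and $0<\eta<\min(\alpha/2,1)$ so that
\[
c_1:=(1-\eta)(\pi^2/2)(1-r_1)^2>c'.
\]
Put $\gamma=\alpha r^2/8$, $C_0=2c_1/\eta$ and $d=2(1-r_1)\sqrt L$.

{\em The weight.} Define
\[
\varphi(z)=(1-\eta)\,d^2\,V\!\left(\frac{2\sqrt z-2r_1\sqrt L}{d}\right)-\eta\re z.
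\]
Lemma~\ref{LEM:V} gives
\begin{equation}
\label{EQN:weight}
\varphi(z)\le Q(z)-\eta|z|,\quad\text{with equality when }\re\sqrt z\le r_1\sqrt L.
\end{equation}
Off $(-\infty,0]$, the function $\varphi$ is subharmonic because $\sqrt z$ is holomorphic. In a neighborhood of $(-\infty,0]$ it equals the convex function $(1-\eta)|z|-\re z$. So $\varphi$ is subharmonic on $\complex$.

{\em An entire approximation.} Fix a smooth $\chi_0:\real\to[0,1]$ that is 0 on a neighborhood of $(-\infty,r]$ and 1 on $[r_1,\infty)$. Let $\chi(z)=\chi_0(\re\sqrt z/\sqrt L)$. Then $\chi h$, extended by zero, is smooth on $\complex$. The function $\bar\partial\chi$ is bounded by $C$, and is supported in the part of $\mathcal D$ where~\eqref{EQN:weight} is an equality. Therefore
\[
\int_\complex|h\,\bar\partial\chi|^2e^{-2\varphi}\le C\int_{|z|\ge r^2L}e^{-\alpha|z|}\le Ce^{-4\gamma L}.
\]
Fact~\ref{FCT:hormander} gives $v$ with $\bar\partial v=h\,\bar\partial\chi$ and
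\begin{equation}
\label{EQN:v}
\int_\complex\frac{|v|^2e^{-2\varphi}}{(1+|z|^2)^2}\le Ce^{-4\gamma L}.
\end{equation}
The function $F=\chi h-v$ has $\bar\partial F=0$, so it is entire. Expanding $e^zF(z)$ in a power series writes $F=\sum_{m\ge0}b_mp_m$.

{\em The coefficients are small.} The value $|F(z)|$ is at most the average of $|\chi h|+|v|$ over the unit disc centered at $z$. The hypothesis on $h$ gives $|\chi h|\le e^{Q-\eta|z|-4\gamma L}$. For $v$, use the Cauchy--Schwarz inequality with~\eqref{EQN:weight} and~\eqref{EQN:v}. Since $Q-\eta|z|$ is 3-Lipschitz,
\[
|F(z)|\le C(1+|z|)^2e^{Q(z)-\eta|z|-2\gamma L}.
\]
Apply Cauchy's estimate to $e^zF(z)$ on the circle $|z|=m$, and use $m!\le C\sqrt m\,(m/e)^m$. Together with $b_0=F(0)$, this gives
\begin{equation}
\label{EQN:coefficients}
|b_m|\le C(1+m)^3e^{-\eta m-2\gamma L}\qquad(m\ge0).
\end{equation}
So $\sum|b_m|\le e^{-\gamma L}$ for large $L$.

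{\em The error is small.} Let $\lambda\ge L$ and $|z-\lambda|\le1$. Then $|\sqrt z-\sqrt\lambda|\le1$. For large $L$ it follows that $\chi=1$ on this disc, so $v=h-F$ is holomorphic there.

The argument of $V$ in $\varphi(z)$ has real part at least $1-2/d$, and imaginary part at most $2/d$ in absolute value. Since $V$ is nonincreasing in $x$ and continuous at 1, its value is at most $-\pi^2/8+o(1)$, uniformly in $\lambda$. Hence $\varphi(z)\le-c_1L+o(L)-\eta\lambda$. Now~\eqref{EQN:v} and the interior estimates for holomorphic functions give
\[
|v(\lambda)|+|v'(\lambda)|\le C(1+\lambda)^2e^{-c_1L+o(L)-\eta\lambda}.
\]
Thus $\|h-F\|\le e^{-c_1L+o(L)}$.

It remains to truncate the series. Each $p_m$ is a probability density on $[0,\infty)$ bounded by 1, and $p_m'=p_{m-1}-p_m$ with $p_{-1}=0$. So $\|p_m\|^2\le3$. By~\eqref{EQN:coefficients}, the terms with $m>N$ have total norm at most $Ce^{-\eta N/2}\le Ce^{-c_1L}$. Since $c_1>c'$, the required bound holds for large $L$. Replacing each $b_m$ by its real part preserves both conclusions.
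\end{proof}

\subsection{Why no estimate does better}
\label{SEC:lower}

An estimate with tiny defect has nearly constant coverage on $[L,\infty)$. Analyticity then forces nearly the same coverage some distance below $L$. This cannot continue past $\kappa L$, where the data no longer carry enough information. The map $J$ makes the first step quantitative.

\begin{lemma}
\label{LEM:continuation}
Let $d,\sigma>0$, $M\ge1$ and $0<\Delta\le1$. Suppose $F$ is holomorphic on $\{\re\zeta>0,\ |\im\zeta|<\pi d/2\}$, with $|F(\zeta)|\le Me^{\sigma(\im\zeta)^2/2}$ there and $|F|\le\Delta$ on $[d,\infty)$. If $0<x<d$ and $F(x)\ne0$, then
\[
\ln\frac1\Delta\le(1+o(1))\left[\frac{\sigma\pi^2d^2}8+\frac{\pi^2d}{4x}\ln\frac M{|F(x)|}\right],
\]
where the $o(1)$ depends only on $x/d$ and tends to zero with it.
\end{lemma}

\begin{proof}
By Lemma~\ref{LEM:map}, $F(dJ(\cdot))$ is bounded and holomorphic on the right half-plane. At the boundary point $is$, the upper limit of its modulus is at most $M\exp(\sigma\pi^2d^2s^2/8)$ if $|s|<1$, and at most $\Delta$ if $|s|>1$.

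Let $q>0$ solve $J(q)=x/d$. The logarithm of the modulus of a bounded holomorphic function is at most the Poisson integral of its boundary bounds. So
\begin{align*}
\ln|F(x)|&\le\ln M+\frac{\sigma\pi^2d^2}8\int_{-1}^1\frac{qs^2\,ds}{\pi(q^2+s^2)}
+\ln\Delta\int_{|s|>1}\frac{q\,ds}{\pi(q^2+s^2)}\\
&\le\ln M+\frac{\sigma\pi^2d^2}8\cdot\frac{2q}\pi-\frac{2\arctan q}\pi\ln\frac1\Delta.
\end{align*}
As $x/d\to0$, both $q$ and $\arctan q$ are asymptotic to $2x/(\pi d)$. Rearranging gives the result.
\end{proof}

\begin{proof}[Proof that the exponent in Theorem~\ref{THM:main} cannot be exceeded]
Let $\hat\lambda$ be an $(\epsilon,\delta)$-approximation with interval defect at most $\Delta\in(0,1]$. As a function of $S$ and $U$, it can be run at any $\lambda>0$. If $\kappa=0$, replace $\epsilon$ by $1/2$, which only weakens the hypothesis.

{\em A smoothed coverage probability.} Let $\ell=\ln[(1+\epsilon)/(1-\epsilon)]$. For constants $\theta>0$ and $\tau_0\ge2$ to be chosen, let $W$ be noise with parameter $\tau=\tau_0/\ell$. Put
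\[
H=\bigl[\ln(1-\epsilon)-\theta\ell,\ \ln(1+\epsilon)+\theta\ell\bigr),\qquad
g(\lambda)=\prob_\lambda\bigl(\hat\lambda>0,\ \ln(\hat\lambda/\lambda)+W\in H\bigr).
\]
Conditioning on $W$ gives the first bound below, and Chebyshev's inequality gives the second:
\begin{equation}
\label{EQN:flat}
|g(\lambda)-g(L)|\le\Delta,\qquad g(\lambda)\ge1-\delta-\frac C{(\theta\tau_0)^2}\qquad(\lambda\ge L).
\end{equation}
Here $C$ is the absolute constant of Lemma~\ref{LEM:noise}. The formula
\begin{equation}
\label{EQN:g}
g(z)=\sum_mp_m(z)\,\mean\left[\mathbf 1(\hat\lambda>0)\int_Hf(u-\ln\hat\lambda+\ln z)\,du\ \Big|\ S=m\right]
\end{equation}
extends $g$ holomorphically to $\complex\setminus(-\infty,0]$. By Lemma~\ref{LEM:noise} and~\eqref{EQN:modulus}, $|g(z)|\le C\tau e^{4\pi\tau}e^{Q(z)}$.

{\em A point where coverage fails.} Take an integer $j_0$ and let $\lambda_j=\lambda_1e^{(j-1)(1+2\theta)\ell}$ for $1\le j\le j_0$. The intervals $H+\ln\lambda_j$ are disjoint, so
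\begin{equation}
\label{EQN:packing}
\sum_{j=1}^{j_0}g(\lambda_j)\le\sum_m\max_jp_m(\lambda_j)
\le1+\sum_{j=2}^{j_0}\dtv\bigl(\poisdist(\lambda_{j-1}),\poisdist(\lambda_j)\bigr).
\end{equation}
Let $\lambda_*$ be a point among the $\lambda_j$ at which $g$ is smallest.

Suppose $\kappa>0$. Fix $\kappa'\in(0,\kappa)$, let $\lambda_1=\kappa'L$, and choose $\theta$ so that
\[
z':=(1+2\theta)\sqrt{\kappa'/\kappa}\;z_\delta<z_\delta.
\]
Then $(\lambda_j-\lambda_{j-1})/\sqrt{\lambda_j}\to2z'$. Poisson likelihood ratios are monotone, so each total variation distance in~\eqref{EQN:packing} is the largest gap between two distribution functions. By the central limit theorem it tends to $2\Phi(z')-1<1-\delta$. For large enough constants $j_0$ and $\tau_0$, \eqref{EQN:flat} and~\eqref{EQN:packing} give a constant $a>0$ such that
\begin{equation}
\label{EQN:gap}
g(\lambda_*)\le\inf_{\lambda\ge L}g(\lambda)-a
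\end{equation}
for large $L$. Here $\lambda_*/L\to\kappa'$ and $\tau=O(\sqrt L)$. Set $x=L^{1/4}$.

Suppose $\kappa=0$. Put $\kappa'=0$ and $\theta=1$, and choose $\lambda_1$ so that $\lambda_{j_0}=1$. The $j$th distance in~\eqref{EQN:packing} is at most $\lambda_j-\lambda_{j-1}$, so $g(\lambda_*)\le2/j_0$. Again~\eqref{EQN:gap} holds for large constants $j_0$ and $\tau_0$. Here $\tau$ is constant. Set $x=2\sqrt{\lambda_*}$, which lies between two positive constants.

{\em Conclusion.} In both cases let $\zeta_0=2\sqrt{\lambda_*}-x\ge0$ and $d=2\sqrt L-\zeta_0$. Define
\[
F(\zeta)=g\bigl((\zeta_0+\zeta)^2/4\bigr)-g(L).
\]
Since $Q((\zeta_0+\zeta)^2/4)=(\im\zeta)^2/2$, Lemma~\ref{LEM:continuation} applies with $\sigma=1$, $\ln M=O(\tau)$ and $|F(x)|\ge a$. Also $d\sim2(1-\sqrt{\kappa'})\sqrt L$, $x/d\to0$, and $d\tau/x=o(L)$. Therefore
\[
\ln(1/\Delta)\le c_*(\kappa')L+o(L),
\]
uniformly over estimates. If $\kappa>0$, let $\kappa'\uparrow\kappa$. The interval defect never exceeds the defect, so both statements of Theorem~\ref{THM:main} follow.
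\end{proof}

\begin{proof}[Proof of Corollary~\ref{COR:budget}]
Let $\Lambda=(z_\delta/\epsilon+\sqrt{2\ln(1/\Delta)}/\pi)^2$. It suffices to consider sequences with $z_\delta^2/(\epsilon^2\Lambda)\to\rho\in[0,1]$. Then $\ln(1/\Delta)/\Lambda\to(\pi^2/2)(1-\sqrt\rho)^2$.

For $L=t\Lambda$ with $t>\rho$, Theorem~\ref{THM:main} gives $\ln(1/\Delta_*)/\Lambda\to(\pi^2/2)(\sqrt t-\sqrt\rho)^2$. So the budget $t\Lambda$ eventually suffices if $t>1$, and eventually fails if $\rho<t<1$.

If $\rho=1$ and $t<1$, then $\kappa=1/t>1$. The derivation of~\eqref{EQN:gap} applies with $\kappa'=1$. It yields $\lambda_*\ge L$, which contradicts~\eqref{EQN:gap}. So for large $L$ there is no $(\epsilon,\delta)$-approximation at all. Finally, a rule $\hat\lambda$ that works for one value of $L$ works for every larger value.
\end{proof}

The last lemma shows that the error distribution of \gpas{} had to be changed.

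\begin{lemma}
\label{LEM:invgamma}
Fix $\kappa\in(0,1)$ and let $k=\lceil\kappa L\rceil$. Suppose a fixed-sample estimate has $\hat\mu/\mu$ within total variation distance $\Delta$ of $(k-1)/G_k$ for all $\mu\ge\mu_0$. Then $\Delta\ge e^{-I(\kappa)L-o(L)}$.
\end{lemma}

\begin{proof}
Fix $s>1$ and let $g(\lambda)=\prob_\lambda(\hat\lambda<(k-1)/s)$. For $\lambda\ge L$ this is within $\Delta$ of $\prob(G_k>s\lambda)=\prob(\poisdist(s\lambda)<k)$.

Suppose $\Delta\le\frac12\prob(\poisdist(s^3L)<k)$ for arbitrarily large $L$. Along those $L$, Fact~\ref{FCT:chernoff} gives, for $x\in\{1,s,s^2\}$,
\[
\frac1L\ln\bigl[e^{xL}g(xL)\bigr]\to\psi(x):=-(s-1)x+\kappa+\kappa\ln(sx/\kappa).
\]
But $e^\lambda g(\lambda)$ is a power series with nonnegative coefficients. The Cauchy--Schwarz inequality therefore gives $2\psi(s)\le\psi(1)+\psi(s^2)$. This says $(s-1)^3\le0$, which is false. So $\Delta>\frac12\prob(\poisdist(s^3L)<k)$ for large $L$. Apply Fact~\ref{FCT:chernoff} and let $s\downarrow1$.
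\end{proof}

\section{Applications}
\label{SEC:applications}

A fixed number of draws is natural when the draws are made in parallel, or have already been made. One source of Poisson draws is the Tootsie Pop Algorithm (\tpa{}) of Huber and Schott~\cite{huberschott}. Each run returns a Poisson count whose mean is the logarithm of a ratio of normalizing constants. Often a lower bound on that mean comes for free.

\begin{example}
Take the Ising model on a graph with vertex set $\mathcal V$ and edge set $\mathcal E$, at inverse temperature $\beta>0$. Its normalizing constant is $Z(\beta)=\sum_xe^{\beta H(x)}$, where $x\in\{0,1\}^{\mathcal V}$ and $H(x)$ counts the edges whose endpoints agree. A run of \tpa{} has mean $\mu=\ln(Z(\beta)/Z(0))$.

Under the uniform distribution, $H$ has mean $\#\mathcal E/2$. So Jensen's inequality gives $\mu\ge\mu_0=\beta\,\#\mathcal E/2$. For the $4\times4$ lattice at $\beta=1$ considered in~\cite{huber2016}, this is $\mu_0=12$, while $\mu\approx15.40$.

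Launch $n$ runs at once and pass their outputs to \textsc{Fixed\_Sample\_GPAS}. Let $r_-$ and $r_+$ be the $\delta/2$ and $1-\delta/2$ quantiles of $R$. Once $L=n\mu_0$ is large, Theorem~\ref{THM:estimate} shows that
\[
\bigl[\,2^{\#\mathcal V}\exp(\hat\mu/r_+),\ 2^{\#\mathcal V}\exp(\hat\mu/r_-)\,\bigr]
\]
contains $Z(\beta)$ with probability within $e^{-cL}$ of $1-\delta$. This holds for every $\delta$. With $\kappa=1/2$ one can take $c=0.42$, whereas the defect of truncated \gpas{} has exponent below $0.16$.
\end{example}

These guarantees are asymptotic. The proof gives no numerical threshold for $L$, and the system~\eqref{EQN:system} may need high precision arithmetic. No claim is made about performance at small budgets.

A second application is to the probability of a rare event. With unlimited draws, a known relative error distribution is achieved in~\cite{huber2017}. With a fixed number, the best exponent is again $c_*$.

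\begin{theorem}
Let the draws be Bernoulli with mean $\mu\in[\mu_0,1]$. If $\mu_0\to0$ and $L=n\mu_0\to\infty$, then Theorem~\ref{THM:main} holds as stated.
\end{theorem}

\begin{proof}
For the construction, fix $t\in(\kappa,1)$ and draw $N'\sim\poisdist(tn)$. The sum of $N'$ Bernoulli draws is $\poisdist(tn\mu)$. It is available unless $N'>n$, in which case return any value. That event has probability exponentially small in $n$, and $n/L\to\infty$, so it is negligible on the scale $e^{-CL}$ for every $C$.

Apply the Poisson construction with budget $tL$. Its failure probability has a limit strictly below $\delta$, so the result is still an $(\epsilon,\delta)$-approximation. This attains every exponent below $t\,c_*(\kappa/t)$. Let $t\uparrow1$.

For the converse, repeat the proof in Section~\ref{SEC:lower} with binomial probabilities $\binom nm\mu^m(1-\mu)^{n-m}$ in place of $p_m(\lambda)$. All the points $\lambda_j/n$ tend to zero. So the total variation distances in~\eqref{EQN:packing} have the same limits when $\kappa>0$, and obey the same bounds when $\kappa=0$. Thus~\eqref{EQN:flat} and~\eqref{EQN:gap} still hold.

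Replace the coordinate $2\sqrt\lambda$ by $2\sqrt n\artanh\sqrt{\lambda/n}$ in the definitions of $x$, $\zeta_0$ and $d$. The ratio of the two coordinates tends to 1 uniformly for $\lambda\le L$. In the definition of $F$, substitute
\[
\mu=\tanh^2w,\qquad w=u+iv=\frac{\zeta_0+\zeta}{2\sqrt n}.
\]
Then $[d,\infty)$ corresponds to $\mu\in[\mu_0,1)$. On the half-strip of Lemma~\ref{LEM:continuation}, $u>0$ and $|v|=O(\sqrt{\mu_0})$. Hence $\re\tanh w>0$, and $\ln\mu$ is holomorphic with imaginary part in $(-\pi,\pi)$, as~\eqref{EQN:g} requires. The moduli of the binomial terms sum to
\[
(|\mu|+|1-\mu|)^n=\left(1+\frac{2\sin^2v}{\sinh^2u+\cos^2v}\right)^n\le e^{2n\tan^2v}.
\]
Since $2nv^2=(\im\zeta)^2/2$, Lemma~\ref{LEM:continuation} applies with $\sigma=1+o(1)$ and gives the same bound.
\end{proof}

\end{document}
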